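# A Hitting-time Law for Scale-free Delayed Regulated Synchronization of Discrete-time Multi-agent Systems Subject to Unknown and Arbitrarily Large Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical discrete-time linear agents that are stabilizable, detectable and not exponentially unstable, on any directed graph rooted at an exosystem. Measurements and messages are subject to separate, unknown, constant delays. Each agent must track a path average of delayed copies of the reference, which on a tree is a single delayed copy. Let $m\geq1$ be the size of the largest Jordan block of the agent on the unit circle, and let $\tau$ be the number of steps a random walk on the graph needs to reach the exosystem. We construct one gain-scheduled protocol of fixed order, designed from the agent model alone, whose asymptotic peak-to-peak gain at agent $i$ is $O(\mathbb E_i\tau^m)$ for all delays. We prove a matching lower bound, in the worst case over the delays, for every agent of every graph. It covers all linear time-varying protocols whose gains stay bounded over the delays and whose order is sublinear in the delays, even if they are tailored to the graph and the delays. The constants depend only on the agent model. On trees the lower bound holds for all deterministic causal protocols. For $m\geq2$, an example shows that order proportional to the delay can beat it on a graph with a cycle.

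## I. Introduction

Synchronization of multi-agent systems (MAS) asks that agents with only relative information about their neighbors settle on a common motion. When this information arrives late, a time-varying common motion is in general no longer a solution of the closed loop; see [2] for a recent analysis. Two formulations have been developed in response.

1. *Regulation to a constant.* General graphs and arbitrary delays can be handled [3]. The protocol can be scale-free, that is, independent of the graph and its size, when measurements and messages have the same delays [4].
2. *Delayed synchronization.* This notion goes back to Chopra and Spong [5]. It admits dynamic trajectories by allowing each agent to lag behind its neighbors [6].

The closest work to ours is by Nojavanzadeh, Liu, Saberi and Stoorvogel [1]. They give a scale-free design for the second formulation, with separate unknown delays for measurements and messages. Their graph must be a directed tree, and their conclusion is convergence in the absence of disturbances. This leaves open what happens on other graphs, and how much accuracy a designer gives up by ignoring the graph and the delays.

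Accuracy is a serious concern even on a path. Identical linear predecessor-following controllers amplify disturbances exponentially along a string of double integrators [7]. Position-dependent controllers and their limitations are studied in [8], [9], [10]. Farnam and Sarlette [11] showed that errors grow with the length of the string for a very general class of homogeneous controllers. For first- and second-order agents, noise amplification has been related to lattice dimension [12], grounded Laplacians [13] and random walks [14]. To our knowledge, no earlier result determines the best achievable gain, agent by agent, for general linear agents on general directed graphs with arbitrary delays.

In this paper we determine that gain up to constants, for the class of protocols described below. The agents are identical, stabilizable, detectable and not exponentially unstable. Each agent knows the sum of its own incoming weights, and messages are delayed but not corrupted.

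- One scale-free protocol of fixed order, exchanging a single scalar, gives every agent $i$ of every rooted graph a gain of at most $c\,\mathbb E_i\tau^m$ for all delays (Theorem 1).
- Consider linear time-varying protocols that are tailored to the graph and the delays, have gains bounded over the delays, and have order sublinear in the delays. For each of them, the worst-case gain of agent $i$ is at least $c'\,\mathbb E_i\tau^m$ (Theorem 2). Within this class, full knowledge of the network is therefore worth only a constant factor.
- On trees, the lower bound holds for arbitrary deterministic causal protocols (Theorem 3). On graphs with cycles and for $m\geq2$, the restriction on the order cannot be removed (Theorem 4).

The gains are asymptotic. Transients and convergence rates may depend on the graph and the delays.

### Notations and definitions

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\mathbf 1$ for the all-ones vector, and $\mathrm j=\sqrt{-1}$. Inequalities between vectors are entrywise. A matrix is Schur stable if its eigenvalues lie in the open unit disc.

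A rational matrix $G(z)=\sum_{k\geq0}G_kz^{-k}$ is *stable* if it is proper and its poles lie in the open unit disc. Its norm $\|G\|=\sum_k|G_k|$ is submultiplicative and bounds $|G(z)|$ on $|z|\geq1$. For a signal $y$ we put
$$\langle y\rangle=\limsup_{k\to\infty}|y(k)|.$$
Then $\langle Gy\rangle\leq\|G\|\langle y\rangle$ for stable $G$ and bounded $y$. Unless stated otherwise, $c$ denotes positive constants that depend only on the agent model and may change between occurrences.

## II. Homogeneous MAS with non-introspective agents

Consider $N$ agents and an exosystem, the latter labeled as node $0$:
$$\begin{aligned}
x_i(k+1)&=Ax_i(k)+Bu_i(k)+w_i(k), & y_i&=Cx_i,\quad i=1,\dots,N,\\
x_0(k+1)&=Ax_0(k)+w_0(k), & y_0&=Cx_0 .
\end{aligned}\tag{1}$$
Here $x_i\in\mathbb R^n$, $y_i\in\mathbb R^p$, and the $w_i$ are bounded disturbances.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable. The spectrum of $A$ lies in the closed unit disc, and the set $\Lambda$ of its eigenvalues on the unit circle is nonempty.

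Let $m$ be the size of the largest Jordan block associated with $\Lambda$. Put $R=(zI-A)^{-1}$ and $P=CRB$.

An edge from node $j$ to agent $i\neq j$ has weight $a_{ij}>0$, and $a_{ij}=0$ if there is no edge. With $d_{ij}=a_{ij}/\sum_{l=0}^Na_{il}$, agent $i$ receives
$$\zeta_i(k)=\sum_{j=0}^Nd_{ij}\big(y_i(k)-y_j(k-\kappa_{ij})\big)+v_i(k),\qquad
\hat\zeta_i(k)=\sum_{j=0}^Nd_{ij}\big(\xi_i(k)-\xi_j(k-\hat\kappa_{ij})\big).\tag{2}$$
The signal $v_i$ is bounded noise, $\xi_j$ is a message produced by agent $j$, and $\xi_0=0$. The delays $\kappa_{ij}$ and $\hat\kappa_{ij}$ are unrelated nonnegative integers. Values at finitely many negative times are initial conditions, and earlier values are zero.

Apart from the noise, these are the signals of [1], rescaled by a factor that depends only on the total incoming weight of agent $i$.

**Definition 1.** The graph is *rooted* if every agent can be reached from node $0$. Its *random walk* moves from agent $i$ to node $j$ with probability $d_{ij}$ and stops at node $0$. We denote by $\tau$ its number of steps and by $\sigma$ the sum of the delays $\kappa_{ij}$ on the edges it uses. The symbols $\mathbb P_i$ and $\mathbb E_i$ refer to the walk started at $i$.

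All graphs below are rooted. The matrix $D=[d_{ij}]_{i,j\geq1}$ is then Schur stable, and $\mathbb P_i(\tau>l)=(D^l\mathbf 1)_i$. Define
$$M^{(q)}=(I-D)^{-q}\mathbf 1,\qquad h=M^{(1)}.$$
Thus $h_i=\mathbb E_i\tau\geq1$ and $Dh=h-\mathbf 1$. Expanding $(I-D)^{-q}$ in powers of $D$ gives $M_i^{(q)}=\mathbb E_i\binom{\tau+q-1}{q}$. Together with Jensen's inequality, this yields, for $q\geq1$,
$$\frac{h_i^q}{q!}\leq\frac{\mathbb E_i\tau^q}{q!}\leq M_i^{(q)}\leq\mathbb E_i\tau^q,\qquad DM^{(q)}\leq M^{(q)}.\tag{3}$$

**Definition 2.** The *target* and the *error* of agent $i$ are
$$x_i^r(k)=\mathbb E_i\big[x_0(k-\sigma)\big],\qquad e_i=x_i-x_i^r.$$
The MAS achieves *delayed regulated synchronization* if all $e_i$ tend to zero in the absence of disturbances and noise. The *gain* $\gamma_i$ is the smallest number, possibly infinite, such that
$$\langle e_i\rangle\leq\gamma_i\delta,\qquad \delta=\max_j\max\{\langle w_j\rangle,\langle v_j\rangle\},$$
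for all initial conditions and all bounded disturbances and noise.

**Remark 1.** On a tree, $\sigma$ is deterministic and $x_i^r$ is the delayed reference of [1]. The same holds whenever all walks from $i$ to node $0$ have equal total delay. For constant references or zero delays, we recover ordinary regulated synchronization.

On other graphs the average is forced by the measurements. Let $s(k)$, $k\in\mathbb Z$, be a free motion of the unit-circle modes of $A$. Adding $s$ to $x_0$, and the free motion $\mathbb E_i[s(k-\sigma)]$ to each $x_i$, changes no $\zeta_i$. No protocol can react to this change.

Conditioning on the first step of the walk gives $x_i^r(k)=\sum_jd_{ij}x_j^r(k-\kappa_{ij})$, with $x_0^r=x_0$. Hence
$$e_i(k+1)=Ae_i+Bu_i+\tilde w_i,\qquad \zeta_i=Ce_i-r_i,\qquad r_i(k)=\sum_{j=1}^Nd_{ij}Ce_j(k-\kappa_{ij})-v_i(k).\tag{4}$$
Here $\tilde w_i(k)=w_i(k)-\mathbb E_i[w_0(k-\sigma)]$, where (1) is used to define $w_0$ at negative times. Since $\sigma$ has an exponential tail, $\langle\tilde w_i\rangle\leq2\delta$. For the same reason, $\tilde w_i$ decays exponentially when the disturbances vanish for $k\geq0$.

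We compare scale-free protocols with designs that know the whole network.

**Definition 3.** Fix a graph. A *tailored design* assigns to each choice of delays a family of linear protocols
$$\begin{pmatrix}x_{c,i}(k+1)\\u_i(k)\end{pmatrix}=\mathcal K_i(k)\begin{pmatrix}x_{c,i}(k)\\\zeta_i(k)\\\hat\zeta_i(k)\end{pmatrix},\qquad\xi_i(k)=\mathcal H_i(k)x_{c,i}(k).\tag{5}$$
The matrices may depend in any way on $i$, $k$, the graph and the delays. Let $\gamma_i^*$ be the supremum of $\gamma_i$ over all delays. The design is *admissible* if

1. $\gamma_i^*<\infty$ for every $i$, and
2. $\dim x_{c,i}\leq n_c(\max_{j,l}\kappa_{jl})$ for some function $n_c$ with $n_c(\kappa)/\kappa\to0$ as $\kappa\to\infty$.

The infimum of $\gamma_i^*$ over admissible designs is denoted by $\gamma_i^{\rm opt}$.

**Problem 1.** Using only $(A,B,C)$, find one protocol of fixed order that, for every $N$, every rooted graph and all delays, achieves delayed regulated synchronization with $\gamma_i\leq c\,\gamma_i^{\rm opt}$ for every agent $i$.

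### A. Protocol design

Each agent will compute its own $h_i$ through the message channel. This number is a constant, so the message delays cannot bias it. The agent then places its slow closed-loop poles at a distance proportional to $1/h_i$ from the unit circle.

The first lemma is a special case of Thomée's stability theorem for difference schemes [15]. We include a proof for completeness.

**Lemma 1.** *If $f$ is stable and scalar, and $|f(z)|\leq\exp(-\operatorname{dist}(z,\Lambda)^2)$ on $|z|=1$, then $\sup_{l\geq0}\|f^l\|<\infty$.*

*Proof.* Constants in this proof depend on $f$. By the Carlson–Beurling inequality, the sum of the moduli of the Fourier coefficients of a smooth periodic function $G$ is at most
$$c\big(\|G\|_2+\|G\|_2^{1/2}\|G'\|_2^{1/2}\big).$$
Split $f^l$ by a smooth partition of unity on the circle. A piece supported where $|f|<1$ contributes an exponentially small amount.

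Every other piece is supported on a short arc around a point $\lambda\in\Lambda$ with $|f(\lambda)|=1$. Since $|f|$ is maximal at $\lambda$, on this arc
$$f(\lambda e^{\mathrm j\theta})=f(\lambda)\exp\big(\mathrm j\alpha\theta+g(\theta)\big),$$
with $\alpha$ real, $|g'(\theta)|\leq c|\theta|$ and $\operatorname{Re}g(\theta)\leq-c'\theta^2$ for some $c'>0$. Multiplying the piece by $e^{-\mathrm j\lfloor l\alpha\rfloor\theta}$ only shifts its Fourier coefficients. The resulting function $G_l$ satisfies
$$|G_l|\leq ce^{-c'l\theta^2},\qquad |G_l'|\leq c(1+l|\theta|)e^{-c'l\theta^2}.$$
Thus $\|G_l\|_2=O(l^{-1/4})$ and $\|G_l'\|_2=O(l^{1/4})$, which proves the claim. ∎

Choose $K$ and $F$ such that $A-BK$ and $A-FC$ are Schur stable. For stable $Y$, consider the controller
$$\hat x(k+1)=A\hat x+Bu+F(\zeta-C\hat x),\qquad u=-K\hat x+Y(z)(\zeta-C\hat x).\tag{6}$$
It internally stabilizes the system $e(k+1)=Ae+Bu+w$, $\zeta=Ce-r$. We write the closed loop as $e=\Phi r+\Psi w$. The signals $e-\hat x$ and $\zeta-C\hat x$ do not depend on $Y$, so $\Phi$ and $\Psi$ are affine in $Y$.

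We use two standard facts [16], [17].

- **Youla parametrization.** If $Q$, $PQ$, $QP$ and $(I-PQ)P$ are stable, then some stable $Y$ in (6) gives $C\Phi=PQ$.
- **Smith–McMillan form.** We can write $P=U\Sigma W$, where $U^{\pm1}$ and $W^{\pm1}$ are stable and $\Sigma$ is rectangular diagonal. Its nonzero entries are fractions $\alpha_l/\beta_l$ of stable functions without common zeros in $\{|z|\geq1\}\cup\{\infty\}$. Any two stable functions without such common zeros satisfy a Bézout identity over the stable functions.

For $0<\varepsilon\leq1/2$, define the real functions
$$\Delta=\prod_{\lambda\in\Lambda}(1-\lambda z^{-1}),\qquad\Delta_\varepsilon=\prod_{\lambda\in\Lambda}\big(1-(1-\varepsilon)\lambda z^{-1}\big),\qquad b_\varepsilon=\Delta/\Delta_\varepsilon .$$

**Lemma 2.** *Under Assumption 1 there exist $\varepsilon_0\in(0,1/2]$ and stable $Y_\varepsilon$, $0<\varepsilon\leq\varepsilon_0$, with a realization $(A_\varepsilon,B_\varepsilon,C_\varepsilon,D_\varepsilon)$ of fixed order that is polynomial in $\varepsilon$ and has $A_\varepsilon$ Schur stable. The closed loop with $Y=Y_\varepsilon$ satisfies*
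$$C\Phi_\varepsilon=(f_0+\rho_\varepsilon)T_0,\qquad T_0=U\operatorname{diag}(s_1,\dots,s_p)U^{-1},$$
*where $f_0$, $\rho_\varepsilon$ and $s_l$ are stable scalar functions, and*

(a) *$T_*=f_0T_0$ satisfies $\sup_l\|T_*^l\|\leq c$;*

(b) *$|(f_0+\rho_\varepsilon)s_l|\leq1+\varepsilon/(2\varepsilon_0)$ on $|z|\geq1$;*

(c) *$\|\rho_\varepsilon\|\,\|T_0\|\leq\varepsilon/(2\varepsilon_0)$ and $\|\rho_\varepsilon/\Delta\|\leq c$;*

(d) *$\|\Phi_\varepsilon\|\leq c$, and $\|\Delta^{m-q}\Psi_\varepsilon\|\leq c\,\varepsilon^{1-q}$ for $q=1,\dots,m$.*

*Proof.* **Step 1: a diagonal loop.** The zeros of $\beta_l$ in $\{|z|\geq1\}\cup\{\infty\}$ belong to $\Lambda$. Let $\pi_l$ be the product of the factors $1-\lambda z^{-1}$ over those $\lambda\in\Lambda$ with $\beta_l(\lambda)\neq0$. There are stable $\alpha_l'$ and $\beta_l'$ with
$$\alpha_l\pi_l^2\alpha_l'+\beta_l^2\beta_l'=1.$$
Put $s_l=\alpha_l\pi_l^2\alpha_l'$, and put $s_l=0$ for indices beyond the normal rank of $P$.

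Let $Q=W^{-1}\operatorname{diag}(\beta_l\pi_l^2\alpha_l')U^{-1}$, where the diagonal is padded with zeros. Then $Q$, $PQ$, $QP$ and $(I-PQ)P=U\operatorname{diag}(\alpha_l\beta_l\beta_l')W$ are stable. So some stable $Y_0$ gives closed-loop maps $\Phi_0$ and $\Psi_0$ with $C\Phi_0=PQ=T_0$.

At each $\lambda\in\Lambda$, either $s_l$ or $1-s_l$ vanishes to at least second order. Therefore $|s_l(z)|\leq1+c\operatorname{dist}(z,\Lambda)^2$ on the circle.

**Step 2: bounded powers.** Let
$$\phi=\sum_{\lambda\in\Lambda}\frac{z+\lambda}{z-\lambda},\qquad\psi=\frac{\phi}{1+\phi}.$$
The function $\phi$ has positive real part outside the circle and is purely imaginary on it. Hence $\psi$ is stable and $\psi=1$ on $\Lambda$. On the circle,
$$|\psi|^2=\frac1{1+|\phi|^{-2}}\leq\exp\big(-c\operatorname{dist}(z,\Lambda)^2\big).$$
Take $f_0=\psi^{n_0}$, with $n_0$ so large that every $f_0s_l$ satisfies the hypothesis of Lemma 1. This proves (a). By the maximum principle, $|f_0s_l|\leq1$ on $|z|\geq1$.

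**Step 3: slow poles.** Since $f_0=1$ on $\Lambda$, we have $1-f_0=\Delta f_1$ with $f_1$ stable. Define
$$f_\varepsilon=1-(1-f_0)b_\varepsilon^{m-1},\qquad\rho_\varepsilon=f_\varepsilon-f_0,\qquad Y_\varepsilon=f_\varepsilon Y_0+(1-f_\varepsilon)KRF.$$
The matrix $\Delta^mR$ is stable, and
$$(1-f_\varepsilon)R=f_1\,(\Delta^mR)\,\Delta_\varepsilon^{1-m}.\tag{7}$$
So $Y_\varepsilon$ is stable. Its denominator is $\Delta_\varepsilon^{m-1}$ times a fixed polynomial, and its numerator has bounded degree and coefficients polynomial in $\varepsilon$. A companion realization has the required properties.

The formal substitution $Y=KRF$ in (6) gives $u=0$, hence $\Phi=0$ and $\Psi=R$. Since the closed loop is affine in $Y$,
$$\Phi_\varepsilon=f_\varepsilon\Phi_0,\qquad\Psi_\varepsilon=f_\varepsilon\Psi_0+(1-f_\varepsilon)R.$$

Each first-order factor of $b_\varepsilon$ has norm $2$, so $\|b_\varepsilon\|\leq c$. Partial fractions give $\|1/\Delta_\varepsilon\|\leq c/\varepsilon$, and clearly $\|\Delta_\varepsilon-\Delta\|\leq c\varepsilon$. By (7),
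$$\Delta^{m-q}(1-f_\varepsilon)R=f_1(\Delta^mR)\,b_\varepsilon^{m-q}\Delta_\varepsilon^{1-q},$$
which proves (d). Finally,
$$\rho_\varepsilon=\Delta f_1(1-b_\varepsilon^{m-1})=f_1\,(\Delta_\varepsilon-\Delta)\sum_{l=1}^{m-1}b_\varepsilon^l .$$
Thus $\|\rho_\varepsilon/\Delta\|\leq c$ and $\|\rho_\varepsilon\|\leq c\varepsilon$. Both (b) and (c) follow by taking $\varepsilon_0$ small enough. ∎

> **Protocol 1.** Agent $i$ sends the scalar $\xi_i=\theta_i$ and runs
> $$\begin{aligned}
> \theta_i(k+1)&=1+\theta_i(k)-\hat\zeta_i(k),\\
> \hat x_i(k+1)&=A\hat x_i+Bu_i+F(\zeta_i-C\hat x_i),\\
> \chi_i(k+1)&=A_{\varepsilon_i(k)}\chi_i+B_{\varepsilon_i(k)}(\zeta_i-C\hat x_i),\\
> u_i(k)&=-K\hat x_i+C_{\varepsilon_i(k)}\chi_i+D_{\varepsilon_i(k)}(\zeta_i-C\hat x_i),
> \end{aligned}$$
> where $\varepsilon_i(k)=\varepsilon_0/\max\{1,\theta_i(k)\}$ and the matrices are those of Lemma 2.

**Theorem 1.** *Let Assumption 1 hold. For every $N$, every rooted graph, all delays $\kappa_{ij},\hat\kappa_{ij}$ and all initial conditions, Protocol 1 achieves delayed regulated synchronization exponentially. Moreover,*
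$$\gamma_i\leq c\,\mathbb E_i\tau^m\qquad\text{for every agent } i,$$
*where $c$ depends only on $(A,B,C)$.*

*Proof.* We first record a comparison principle. For a vector $V\geq0$ and a scalar $b\geq0$,
$$V_i\leq\Big(1+\frac1{2h_i}\Big)(DV)_i+b\ \text{ for all } i\quad\Longrightarrow\quad V\leq2b\,h.\tag{8}$$
Indeed, let $\mu=\max_jV_j/h_j$ be attained at $i$. Since $(Dh)_i=h_i-1$, the hypothesis gives $\mu h_i\leq\mu(h_i-\tfrac12)+b$. Thus $\mu\leq2b$.

**Step 1: convergence of the schedule.** By (2) and $h=\mathbf 1+Dh$,
$$\theta_i(k+1)-h_i=\sum_{j\geq1}d_{ij}\big(\theta_j(k-\hat\kappa_{ij})-h_j\big).$$
Consider the maximum of $|\theta_j-h_j|/h_j$ over all agents and the last $1+\max\hat\kappa_{ij}$ instants. It contracts by the factor $1-1/\max_jh_j$ every $1+\max\hat\kappa_{ij}$ steps. Therefore $\varepsilon_i(k)\to\varepsilon_i:=\varepsilon_0/h_i$.

We call the system with $\varepsilon_i(k)$ replaced by $\varepsilon_i$ the *frozen loop*. Including its delay lines, it is a finite-dimensional time-invariant system.

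**Step 2: stability of the frozen loop.** Consider an unforced solution proportional to $z^k$ with $|z|\geq1$, and denote amplitudes by the same letters as signals. Each local loop is internally stable, so
$$Ce_i=(f_0+\rho_{\varepsilon_i})(z)\,T_0(z)\,r_i,\qquad r_i=\sum_{j\geq1}d_{ij}z^{-\kappa_{ij}}Ce_j.$$
By Lemma 2(b), the numbers $V_i=|U(z)^{-1}Ce_i|$ satisfy the hypothesis of (8) with $b=0$. Hence every $Ce_i$ and $r_i$ vanishes, and then so do all local states. The frozen loop is Schur stable.

The matrices of the actual loop converge to those of the frozen loop. A quadratic Lyapunov function of the frozen loop therefore decreases strictly along the unforced actual loop for all large $k$. It follows that the actual loop is exponentially stable and has bounded responses to bounded inputs. Together with (4), this proves exponential synchronization.

The difference between the actual and frozen solutions obeys the frozen equations with an input that tends to zero. It thus suffices to bound the gains of the frozen loop.

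**Step 3: a seminorm adapted to the loop.** For bounded $\mathbb R^p$-valued signals, put
$$[y]=\sup_{l\geq0}\langle T_*^ly\rangle .$$
Lemma 2(a) gives $\langle y\rangle\leq[y]\leq c\langle y\rangle$. We also have $[T_*y]\leq[y]$, and delays do not change $[y]$. If a stable $G$ commutes with $T_*$, then $[Gy]\leq\|G\|[y]$. This applies to scalar functions and to $T_0$.

Up to terms that tend to zero, the frozen loop satisfies
$$Ce_i=T_*r_i+\rho_{\varepsilon_i}T_0r_i+C\Psi_{\varepsilon_i}\tilde w_i.\tag{9}$$
Define $V_i^{(q)}=[\Delta^{m-q}Ce_i]$ for $q=1,\dots,m$. These numbers are finite by Step 2. By (4),
$$[\Delta^{m-q}r_i]\leq(DV^{(q)})_i+c\delta.\tag{10}$$

**Step 4: induction on the moments.** Apply $\Delta^{m-1}$ to (9). Lemma 2(c), Lemma 2(d) and (10) give
$$V_i^{(1)}\leq\Big(1+\frac1{2h_i}\Big)(DV^{(1)})_i+c\delta.$$
By (8), $V^{(1)}\leq c\delta M^{(1)}$.

For $2\leq q\leq m$, apply $\Delta^{m-q}$ to (9) and write
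$$\Delta^{m-q}\rho_{\varepsilon_i}=(\rho_{\varepsilon_i}/\Delta)\,\Delta^{m-(q-1)}.$$
The second bound in Lemma 2(c), together with Lemma 2(d) and (10), gives
$$V_i^{(q)}\leq(DV^{(q)})_i+c\,(DV^{(q-1)})_i+c\delta\,h_i^{q-1}.$$
Suppose $V^{(q-1)}\leq c\delta M^{(q-1)}$. Then (3) yields $(I-D)V^{(q)}\leq c\delta M^{(q-1)}$. Since $(I-D)^{-1}$ is nonnegative, $V^{(q)}\leq c\delta M^{(q)}$.

Taking $q=m$ in (10) now gives $\langle r_i\rangle\leq c\delta M_i^{(m)}$. Finally, by Lemma 2(d) and (3),
$$\langle e_i\rangle\leq\|\Phi_{\varepsilon_i}\|\langle r_i\rangle+\|\Psi_{\varepsilon_i}\|\langle\tilde w_i\rangle\leq c\delta\big(M_i^{(m)}+h_i^{m-1}\big)\leq c\delta\,\mathbb E_i\tau^m.\qquad∎$$

**Remark 2.** The variables $\theta_i$ evolve independently of the plants and disturbances. Once their initial values are fixed, the rest of Protocol 1 has the form (5). Protocol 1 thus defines an admissible design on every graph.

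**Remark 3.** The pre-compensators in [1, Protocol 3] turn heterogeneous introspective agents into identical agents that satisfy Assumption 1 and are driven by decaying disturbances. Theorem 1 with $\delta=0$ therefore extends the output synchronization result of [1] to all rooted graphs, with target $Cx_i^r$. We make no optimality claim for introspective agents.

## III. Limits on the achievable gains

Choose a real unit vector $g$ whose component in a generalized eigenspace of $A^{\mathsf T}$ generates a Jordan chain of length $m$, for some $\lambda\in\Lambda$. In the basis given by this chain, the corresponding component of $(A^{\mathsf T})^lg$ has coordinates of moduli $\binom lq$, $q=0,\dots,m-1$. Hence there is $c_0>0$, depending only on $A$, with
$$|(A^{\mathsf T})^lg|\geq c_0(l+1)^{m-1}\qquad(l\geq0).\tag{11}$$

### A. General graphs

In this subsection we take $x_0=0$ and $w_0=0$, so that $e_i=x_i$. We first pass from asymptotic gains to finite windows.

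**Lemma 3.** *Fix the delays, protocols of the form (5), a horizon $T$ and a number $\gamma'>\gamma_i$. For every sufficiently large $k_1$ the following holds. If the network is at rest until time $k_1$, and all disturbances and noise have norm at most $1$, then $|x_i(k)|\leq\gamma'$ for $k_1\leq k\leq k_1+T$.*

*Proof.* Otherwise there are infinitely many disjoint windows, each with an input that violates the bound at some instant of that window. By causality, we may assume each input is supported in its window.

Add these inputs with signs chosen one after another. Since $\max\{|a+b|,|a-b|\}\geq|b|$, each sign can be chosen so that the total response still exceeds $\gamma'$ at the corresponding instant. Later inputs do not affect that instant. We obtain $\langle x_i\rangle\geq\gamma'$ with $\delta\leq1$, a contradiction. ∎

**Theorem 2.** *Let Assumption 1 hold. On every rooted graph, every admissible design satisfies*
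$$\gamma_i^*\ \geq\ \sum_{l\geq0}\mathbb P_i(\tau>l)\,|(A^{\mathsf T})^lg|\ \geq\ \frac{c_0}m\,\mathbb E_i\tau^m\qquad\text{for every agent } i.\tag{12}$$
*Consequently, $\gamma_i^{\rm opt}$ lies between two constant multiples of $\mathbb E_i\tau^m$, and Protocol 1 solves Problem 1.*

The proof treats successive delay intervals as layers of a feedforward network, a viewpoint familiar from systems with long delays [18]. In that network a disturbance can be hidden from one layer after another. The true network could defeat this by remembering earlier layers. A rank argument shows that its order is too small to do so.

*Proof.* The second inequality follows from (11) and $\sum_{l=1}^\tau l^{m-1}\geq\tau^m/m$. For the first, fix $i$, an integer $L\geq1$, and numbers $\gamma'>\gamma_i^*$ and $\bar\gamma>\max_j\gamma_j^*$. Put
$$\Gamma_L=\sum_{l=0}^L(D^l\mathbf 1)_i\,|(A^{\mathsf T})^lg|.$$
It suffices to prove $\Gamma_L\leq\gamma'$.

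**Step 1: choice of delays.** For a large integer $J$, set every measurement delay to $\kappa=J(L+2)$ and every message delay to $(L+1)\kappa$. Take the protocols that the design assigns to these delays.

Move the time origin far enough forward that Lemma 3 applies from time $0$ on, with horizon $(L+1)\kappa$. We use it with the bound $\gamma'$ for agent $i$ and with the bound $\bar\gamma$ for all agents. The network is at rest until time $0$.

Divide the horizon into blocks $I_b=[b\kappa,(b+1)\kappa)$, $b=0,\dots,L$. No message arrives during these blocks, so $\hat\zeta_j=\xi_j$.

**Step 2: the reset network.** Define an auxiliary network by replacing all plant and protocol states by zero at the times $\kappa,2\kappa,\dots,L\kappa$. Past outputs stored in the delay lines are kept. Take $v_j=0$ and $|w_j|\leq1$.

On $I_b$, the reset network coincides with the true network started from rest at time $b\kappa$ and driven by the same $w_j$ and by the noise
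$$v_j(k)=-\sum_{l\geq1}d_{jl}\,Cx_l(k-\kappa).$$
Here $x_l(k-\kappa)$ is taken from the preceding block of the reset network. The two networks coincide because the true network has no coupling during its first $\kappa$ steps. By Lemma 3,
$$\max_{j,\ k\in I_b}|x_j(k)|\leq\bar\gamma\,\max\Big\{1,\ |C|\max_{j,\ k\in I_{b-1}}|x_j(k)|\Big\}.$$
So all plant states of the reset network are bounded by $G=(1+\bar\gamma)^{L+1}(1+|C|)^L$. This number does not depend on $J$.

**Step 3: hidden disturbances.** Choose unit vectors $\omega_0,\dots,\omega_L$ with
$$g^{\mathsf T}A^{L-t}\omega_t=|(A^{\mathsf T})^{L-t}g|.$$
Write each time in the blocks as $k=b\kappa+s(L+2)+t$, with $0\leq s<J$ and $0\leq t\leq L+1$. For $\alpha=(\alpha_0,\dots,\alpha_{J-1})$, apply
$$w_j(k)=\begin{cases}\alpha_s\,(D^{b-t}\mathbf 1)_j\,\omega_t,&t\leq b,\\0,&t>b,\end{cases}$$
and record
$$\beta_s=g^{\mathsf T}x_i\big(L\kappa+s(L+2)+L+1\big).$$
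This defines $J\times J$ matrices through $\beta=\mathcal M\alpha$ for the true network and $\beta=\mathcal M'\alpha$ for the reset network. Since $|w_j|\leq|\alpha|_\infty$, their induced $\infty$-norms are at most $\gamma'$ and $G$, respectively.

We claim that every diagonal entry of $\mathcal M'$ equals $\Gamma_L$. Let $\alpha$ be the $s$-th unit vector. In block $b$, put $t=k-b\kappa-s(L+2)$, now allowing negative values. We show that the reset network satisfies
$$x_j(k)=\sum_{0\leq t'<t}(D^{b-t'}\mathbf 1)_j\,A^{t-1-t'}\omega_{t'}\qquad\text{whenever } k\in I_b \text{ and } t\leq b+1.\tag{13}$$

We use induction on $b$ and, within a block, on time. The formula holds at the start of the block, where both sides are zero. Suppose it holds in block $b$ up to some $t\leq b$.

If $b\geq1$, the delayed outputs up to this time are given by (13) for block $b-1$. Since $D\,D^{b-1-t'}=D^{b-t'}$, they cancel the agent's own output in $\zeta_j$. If $b=0$, both terms of $\zeta_j$ are zero.

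In either case, each protocol has started from zero and has seen only $\zeta_j=0$ in this block. Hence $u_j=0$, and (13) extends to $t+1$. Taking $b=L$ and $t=L+1$ proves the claim.

**Step 4: rank and trace.** Suppose $\alpha$ is such that all plant and protocol states of the true network vanish at the times $\kappa,\dots,L\kappa$. Then resetting has no effect, and $\mathcal M\alpha=\mathcal M'\alpha$. This condition consists of at most
$$r=LN\big(n+n_c(\kappa)\big)$$
linear equations, so $\operatorname{rank}(\mathcal M'-\mathcal M)\leq r$.

Thus $\mathcal M'-\mathcal M$ has at most $r$ nonzero eigenvalues, each of modulus at most $G+\gamma'$. Therefore
$$J\,\Gamma_L=\operatorname{tr}\mathcal M'=\operatorname{tr}\mathcal M+\operatorname{tr}(\mathcal M'-\mathcal M)\leq J\gamma'+r(G+\gamma').$$
Admissibility gives $r/J\to0$ as $J\to\infty$. Hence $\Gamma_L\leq\gamma'$, which proves (12). The final assertion follows from Theorem 1 and Remark 2. ∎

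### B. Trees

If every agent has exactly one incoming edge, then $\tau$ is deterministic and equals the depth $h_i$. In this case no restriction on linearity or order is needed. The proof adapts the finite propagation speed argument of [11].

**Theorem 3.** *Let Assumption 1 hold, let the graph be a tree, and take $\kappa_{ij}=1$ and $\hat\kappa_{ij}=2$. Then every family of deterministic causal protocols satisfies $\gamma_i\geq c_0h_i^m/m$ for every agent $i$.*

*Proof.* Consider two experiments that agree before time $k_1$. For $0\leq t<h_i$ they use $w_0(k_1+t)=\pm\omega_t$, where the unit vectors $\omega_t$ satisfy
$$g^{\mathsf T}A^{h_i-1-t}\omega_t=|(A^{\mathsf T})^{h_i-1-t}g|.$$
All other disturbances and noise are zero.

By induction on the depth $d$, an agent at depth $d$ receives the same data in both experiments through time $k_1+2d-1$. Its inputs and messages therefore agree through that time, and its states agree through time $k_1+2d$.

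In particular, $x_i(k_1+2h_i)$ is the same in both experiments. The targets at that time are the two values of $x_0(k_1+h_i)$. By (11), they differ by at least $2c_0h_i^m/m$. One of the signs thus gives an error of at least $c_0h_i^m/m$. Repeating this construction on successive disjoint windows proves the theorem. ∎

### C. The role of the protocol order

On graphs with cycles, sufficient memory can improve the gain. For $0<\eta<1$, let $\mathcal G_\eta$ be the two-agent graph with $d_{10}=\eta$, $d_{12}=1-\eta$ and $d_{21}=1$. Here $h_2>h_1=(2-\eta)/\eta\geq1/\eta$. By Theorem 2, every admissible design has $\gamma_i^*\geq c\,\eta^{-m}$ for both agents.

**Theorem 4.** *Under Assumption 1, there is a tailored design on $\mathcal G_\eta$ of order at most $c(1+\kappa_{12}+\kappa_{21})$ with $\gamma_1^*,\gamma_2^*\leq c/\eta$. Hence, for $m\geq2$, Theorem 2 becomes false if order proportional to the delay is allowed.*

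*Proof.* Let $u=\mathcal K(z)\zeta$ be the controller (6) with $Y=0$, and put $S=(I-P\mathcal K)^{-1}$. The matrices $S$, $SCR$ and $SP$ are stable.

Let agent 2 use $\mathcal K$. Substituting $Ce_1=Pu_1+CR\tilde w_1$ in its closed loop gives
$$\zeta_2=-z^{-\kappa_{21}}SPu_1+n_2.$$
The signal $n_2$ includes the decaying effect of the initial conditions. It is bounded, does not depend on $u_1$, and satisfies $\langle n_2\rangle\leq c\delta$.

Put $\kappa=\kappa_{12}+\kappa_{21}$. Using $Ce_2=z^{-\kappa_{21}}Ce_1+\zeta_2-v_2$, we obtain
$$\zeta_1=\big(1-(1-\eta)z^{-\kappa}\big)Ce_1+(1-\eta)z^{-\kappa}SPu_1+n_1,$$
where $n_1$ has the same three properties as $n_2$. Agent 1 computes
$$\hat y=\frac{\zeta_1-(1-\eta)z^{-\kappa}SPu_1}{1-(1-\eta)z^{-\kappa}}$$
and applies $u_1=\mathcal K\hat y$. This requires order at most $c(1+\kappa)$.

The reciprocal of the denominator has norm $1/\eta$. So $\hat y=Ce_1+\tilde n$, with $\tilde n$ bounded and $\langle\tilde n\rangle\leq c\delta/\eta$. Stability of the two local loops gives first $\langle e_1\rangle\leq c\delta/\eta$ and then $\langle e_2\rangle\leq c\delta/\eta$. ∎

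## IV. Examples

We evaluate the law on three networks with unit weights. The symbol $\asymp$ means equality up to factors that depend only on the agent model.

### Example 1. Directed path

On the path $0\to1\to\dots\to N$, we have $\gamma_i^{\rm opt}\asymp i^m$. By Theorem 3, nonlinear protocols cannot improve this order.

Identical time-invariant linear protocols, such as those of [1], can be exponentially worse. Assume that $m\geq2$ and that $P$ has normal rank one. Let agents $2,\dots,N$ use one such protocol, chosen independently of $N$ and the delays. Then
$$\gamma_N^*\geq c\,\vartheta^N$$
for some $c>0$ and $\vartheta>1$ that depend on the protocol. The argument is that of [7], once the message channel has been silenced.

Suppose $\gamma_N^*<\infty$. By Lemma 3 and time invariance, letting the message delays tend to infinity shows that the path without messages has peak-to-peak gain at most $\gamma_N^*$ at agent $N$. In particular, the local transfer matrix $T$ from $r_i$ to $Ce_i$ is stable, and so is $(I-T)P$.

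Since $P$ has rank one, $TP=tP$ with $t=\operatorname{tr}T$. The unit-circle modes are controllable and observable, so $P$ has a pole of order $m$ at some $\lambda\in\Lambda$. Hence $1-t$ vanishes to at least second order at $\lambda$, while $t(\infty)=0$.

Near such a zero, $\operatorname{Re}(1-t)$ takes negative values outside the circle. By the maximum principle, $\vartheta=|t(z_0)|>1$ for some $|z_0|=1$. Up to sign and delay, the map from $v_2$ to $y_N$ is $T^{N-1}$, whose norm at $z_0$ is at least $\vartheta^{N-1}$. This proves the claim.

### Example 2. Bidirectional path

Let neighboring agents listen to each other, and let agent 1 also listen to the exosystem. Then $h_i=i(2N-i)\leq N^2$, so $M_i^{(m)}\leq N^{2m-2}h_i\leq2iN^{2m-1}$.

Conversely, the walk from $i$ reaches $N$ before $0$ with probability $i/N$. Hence $\mathbb E_i\tau^m\geq(i/N)h_N^m=iN^{2m-1}$, and
$$\gamma_i^{\rm opt}\asymp i\,N^{2m-1}.$$
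For double integrators, the optimal gain of agent 1 is of order $N^3$, although $h_1^2$ is only of order $N^2$. The gain is governed by the $m$-th moment of the hitting time, and the $m$-th power of its mean can be much smaller. Protocol 1 attains this order even though each agent computes only the mean.

### Example 3. Complete graph

Let every agent listen to all other agents and to the exosystem. Then $\tau$ is geometric with mean $N$, so $\gamma_i^{\rm opt}\asymp N^m$. Every agent is adjacent to the exosystem, yet the optimal gain has the same order as at the far end of a directed path.
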